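# How Much to Correct for Measurement Error in Linear Prediction

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a correct linear model with $p$ exactly observed covariates, least squares has total prediction risk at most $\sigma^2p$, whatever the design. We ask what replaces this guarantee when the $n$ observed covariate vectors carry normal errors with known covariance $\Sigma$, and the fit is judged at the true covariates. As $p/n\to0$, the answer is $\sigma^2p+\{\phi^{-5}+o(1)\}n\beta^{\rm T}\Sigma\beta$, where $\phi$ is the golden ratio. This bound holds for all designs and all coefficient vectors $\beta$. It is achieved by correcting halfway: up to a vanishing regularization, naive least squares is divided by the square root of the estimated reliability matrix. With normal regression errors, neither constant can be lowered without raising the other, and we find the whole optimal trade-off. When $p\to\infty$ and $\sigma^2/n\ll B^2\ll\sigma^2$, we also obtain the exact asymptotic minimax risk over $\beta^{\rm T}\Sigma\beta\le B^2$. If $p/\log n\to\infty$ and $B/\sigma$ stays below a preassigned sequence tending to zero, a selection criterion attains this risk without knowledge of $B$ or $\sigma$.

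**Some Key Words:** Attenuation, Errors in covariates, Geometric mean, Minimax risk, Prediction, Reliability matrix.

## 1 Introduction

A regression is often fitted to mismeasured covariates and later applied to accurate ones. Zhang et al. (2017) studied model selection for this purpose. They fit each candidate model by fully corrected least squares and evaluate the fit at the unobserved true design. Under eigenvalue and growth conditions, their criterion is asymptotically loss efficient. Zhang et al. (2019) developed a model averaging counterpart. In this approach the covariates are selected, but the amount of correction is taken as given.

Without measurement error, such criteria rest on the fact that the risk of least squares is at most the approximation error plus $\sigma^2p$, for every design (Mallows, 1973). The fully corrected estimator has no such guarantee, since it lacks even a first moment (Cheng and Kukush, 2006). It is therefore natural to ask what the best guarantee of this kind is when covariates contain errors, and how much correction it calls for.

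It is well known that removing attenuation bias increases variance, and modified and compromise estimators have a long history (Fuller, 1987; Carroll et al., 2006, Chapter 3). The closest work to ours is Hirshberg (2021), who bounds the error of partially corrected least squares without eigenvalue conditions, up to unspecified constants. Rates of convergence are also available for sparse coefficients (Belloni et al., 2017), low rank designs (Agarwal et al., 2021), and prediction from noisy future covariates (Dang et al., 2026). Cavalier and Hengartner (2005) give oracle inequalities for inverse problems with noisy singular values and known singular vectors. We know of no result giving the optimal constants when the design is arbitrary and unobserved.

In this work we find these constants, for normal errors, known $\Sigma$ and $p/n\to0$. If the term $\sigma^2p$ is to be kept, the smallest uniform price is a fraction
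$$\phi^{-5}=(5\sqrt5-11)/2\approx0.090$$
of the total measurement noise $n\beta^{\rm T}\Sigma\beta$. An optimal estimator replaces the Gram matrix by the geometric mean of its naive and corrected versions. Other geometric means give the rest of the trade-off between variance and attenuation. When $p$ grows and $\beta^{\rm T}\Sigma\beta$ is small relative to $\sigma^2$, they also lead to the exact asymptotic minimax risk. Our use of a normal prior matched to a linear rule follows Pinsker (1980). The additional difficulty here is that the design, which defines the loss, is itself unknown and must be made least favorable.

## 2 Main Methodology and Theoretical Results

### 2.1 Models and notation

We observe
$$Y=\mu+\epsilon,\qquad W=X+U,\tag{1}$$
where $\mu\in\mathbb R^n$ and the $n\times p$ matrix $X$ are nonrandom and unknown, and $1\le p\le n$. Write $\mu=X\beta+\nu$ with $X^{\rm T}\nu=0$. If $X$ is rank deficient, any such $\beta$ may be used. As in Zhang et al. (2017), the loss and risk of an estimator are
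$$L(\widehat\beta)=\|X\widehat\beta-\mu\|^2,\qquad R(\widehat\beta)=E\{L(\widehat\beta)\}.$$
We use two conditions, neither of which restricts $X$.

**Condition (C.1).** *The rows of $U$ are independent Normal$(0,\Sigma)$, where $\Sigma$ is known and positive definite. The vector $\epsilon$ is independent of $U$, with mean zero and covariance $\sigma^2I_n$, $\sigma>0$.*

**Condition (C.2).** *The vector $\epsilon$ is normal, and the model is correct, i.e., $\nu=0$.*

Throughout, $\phi=(1+\sqrt5)/2$ and $\rho=(p/n)^{1/2}$. The letter $C$ denotes an absolute constant that may change from line to line. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and inequalities refer to the positive semidefinite order. Functions of symmetric matrices act on their eigenvalues.

### 2.2 Geometric mean estimators

An informal calculation motivates the construction. Take $p=1$, $\Sigma=1$, $\nu=0$ and $\|X\|^2=nq$, so that the reliability ratio is $q/(q+1)$. The risk of $f(q)W^{\rm T}Y/n$ is approximately
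$$\sigma^2q(q+1)f(q)^2+n\beta^2q\{1-qf(q)\}^2.$$
The naive estimator corresponds to $f(q)=1/(q+1)$ and the corrected one to $f(q)=1/q$. The largest choice that does not inflate the variance beyond $\sigma^2$ is their geometric mean.

More generally, for $r\ge\phi^2$ define
$$A_r=\frac{r^3}{(2r-1)^2},\qquad c_r=\frac{r-1}{(2r-1)^2},\qquad f_r(q)=\{(q+u)(q+v)\}^{-1/2},$$
where $0\le u\le v$ solve
$$u+v=\frac{2r^2+2r-1}{r^3},\qquad uv=\frac{r^2-3r+1}{r^3(r-1)}.\tag{2}$$
Let
$$\widehat Q=n^{-1}\Sigma^{-1/2}W^{\rm T}W\Sigma^{-1/2}-I,$$
and let $\widetilde Q$ be $\widehat Q$ with its negative eigenvalues replaced by zero. For $\delta>0$, our estimator is
$$\widehat\beta_{r,\delta}=n^{-1}\Sigma^{-1/2}f_r(\widetilde Q+\delta I)\Sigma^{-1/2}W^{\rm T}Y.\tag{3}$$
At $r=\phi^2$ we have $A_r=1$, $c_r=\phi^{-5}$, $u=0$ and $v=1$.

**Remark 1.** Let $\widehat K=I-n(W^{\rm T}W)^{-1}\Sigma$ be the estimated reliability matrix (Gleser, 1992), and let $\widehat\beta_{\rm naive}=(W^{\rm T}W)^{-1}W^{\rm T}Y$. Full correction gives $\widehat K^{-1}\widehat\beta_{\rm naive}$. If $\widehat Q$ is positive definite, then (3) with $r=\phi^2$ tends to $\widehat K^{-1/2}\widehat\beta_{\rm naive}$ as $\delta\to0$. The square root of the reliability is familiar as Spearman's (1904) full correction of a correlation. Applied to a slope, it is a half correction.

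### 2.3 The risk bound and its optimality

**Theorem 1.** *There is an absolute constant $C_0\ge1$ with the following property. Assume Condition (C.1), and let $r\ge\phi^2$ and $C_0\rho\le\delta\le1/r$. Then, for every $X$ and $\mu$,*
$$R(\widehat\beta_{r,\delta})\le A_r\sigma^2p+\{1+C(r\delta)^{1/2}\}\left(\|\nu\|^2+c_r\,n\beta^{\rm T}\Sigma\beta\right).$$

Theorem 1 is proved in Appendix A.1. It applies to any candidate model, correct or not, and its variance term has no remainder. For fixed $r$ and $p/n\to0$, one may take $\delta=\rho^{1/2}$.

To state optimality, let $c^*_{n,p}(A)$ be the infimum of all $c\ge0$ for which some estimator satisfies
$$R(\widehat\beta)\le A\sigma^2p+c\,n\beta^{\rm T}\Sigma\beta\quad\text{for all }X\text{ and }\beta\tag{4}$$
under Conditions (C.1) and (C.2). Here all measurable functions of $(W,Y)$ are allowed, and they may depend on $\sigma$ and $\Sigma$.

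**Theorem 2.** *Assume Conditions (C.1) and (C.2).*

*(1) If $A<1$, no estimator satisfies (4) with a finite $c$.*

*(2) If $r\ge\phi^2$ and $r\rho\le1/C_0$, then*
$$|c^*_{n,p}(A_r)/c_r-1|\le C(r\rho)^{1/2}.$$
*In particular, $c^*_{n,p}(1)\to\phi^{-5}$ as $p/n\to0$.*

Theorem 2 is proved in Appendix A.2. Since $A_r$ increases from 1 to infinity, it determines the limit of $c^*_{n,p}(A)$ for every fixed $A$. The dimension may be fixed or growing. The least favorable designs have reliability close to $1/r$ in every direction. Thus the constant $\phi^{-5}$ comes from designs with the moderate reliability $\phi^{-2}\approx0.38$.

**Remark 2.** Subtracting a fixed fraction of $n\Sigma$ from $W^{\rm T}W$ does not achieve the optimal constant. Take $p=1$, $\Sigma=\sigma^2=1$, $\nu=0$, $\|X\|^2=nq$ and $\beta=hn^{-1/2}$, with normal $\epsilon$. For fixed $w\ge0$, let $\widehat\beta=W^{\rm T}Y/\{\|W\|^2-n(1-w)\}$. Then $n^{1/2}(\widehat\beta-\beta)$ is asymptotically normal with mean $-wh/(q+w)$ and variance $(q+1)/(q+w)^2$. By Fatou's lemma,
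$$\liminf R(\widehat\beta)\ge q(q+1+w^2h^2)/(q+w)^2.$$
Suppose that (4) holds with $A=1$ for all large $n$. Taking $h=0$ and $q$ large forces $w\ge1/2$. Taking $q=w$ and $h$ large forces $c\ge w/4$. Hence this family needs $c\ge1/8$, and the naive estimator needs $c\ge1/4$. For $w=0$ the risk is infinite for every $n$, because $\|W\|^2$ has positive density at $n$.

### 2.4 Minimax risk and selection of the correction

Define the minimax risk
$$R^*(B)=\inf_{\widehat\beta}\ \sup_X\ \sup_{\beta^{\rm T}\Sigma\beta\le B^2}R(\widehat\beta),$$
and let
$$\Psi(\lambda)=\begin{cases}\phi^{-5}\lambda,&0\le\lambda\le\phi^4,\\[2pt] (\lambda^{1/2}-1)^2/(2\lambda^{1/2}-1),&\lambda\ge\phi^4.\end{cases}$$

**Theorem 3.** *Assume Conditions (C.1) and (C.2). If $p\to\infty$, $p/n\to0$, $nB^2/\sigma^2\to\infty$ and $B/\sigma\to0$, then*
$$R^*(B)-\sigma^2p=\{1+o(1)\}\,\sigma^2p\,\Psi\!\left(\frac{nB^2}{\sigma^2p}\right).$$

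Theorem 3 is proved in Appendix A.3.

**Remark 3.** Theorem 3 identifies the cost of measurement error even when that cost is much smaller than $\sigma^2p$. It has two regimes. If $nB^2\le\phi^4\sigma^2p$, the half correction is asymptotically minimax. The least favorable design then has about $nB^2/(\phi^4\sigma^2)$ directions of reliability $\phi^{-2}$, and the other directions are almost perfectly reliable. For larger $B$, all directions are unreliable, and $R^*(B)\sim\sigma B(np)^{1/2}/2$ when $nB^2/(\sigma^2p)\to\infty$.

The best $r$ depends on $B/\sigma$, so we now select it from the data. Let $\kappa=\kappa_n$ be a positive tuning sequence.

**Condition (C.3).** *$\kappa\to0$, $p/n\le\kappa^{10}$ and $\log(n)/p\le\kappa^8$.*

Such a sequence exists whenever $p/n\to0$ and $p/\log n\to\infty$, and it may vanish arbitrarily slowly. Let $\mathcal G$ consist of the numbers $\phi^2(1+\kappa)^j$, $j=0,1,\ldots$, that do not exceed $\kappa^4/\rho$. For $r\in\mathcal G$, write $\widehat\beta_r=\widehat\beta_{r,\kappa^2/r}$, and let $H_r$ be the hat matrix given by $W\widehat\beta_r=H_rY$. Put $\widehat\sigma^2=\|Y-W\widehat\beta_{\rm naive}\|^2/(n-p)$. We choose $\widehat r\in\mathcal G$ to minimize
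$${\rm IC}(r)=\|Y-W\widehat\beta_r\|^2-n\widehat\beta_r^{\rm T}\Sigma\widehat\beta_r+\widehat\sigma^2\{2\,{\rm tr}(H_r)+\kappa rp\}.$$
The first two terms form the usual corrected residual sum of squares; see Liang and Li (2009).

**Theorem 4.** *Assume Conditions (C.1)–(C.3). For all sufficiently large $n$, simultaneously for all $X$, $\sigma$ and $\beta$ with $\beta^{\rm T}\Sigma\beta\le\kappa^8\sigma^2$,*
$$R(\widehat\beta_{\widehat r})\le(1+C\kappa)\,\sigma^2p\left\{1+\Psi\!\left(\frac{n\beta^{\rm T}\Sigma\beta}{\sigma^2p}\right)\right\}.$$

Theorem 4 is proved in Appendix A.4. Since $\Psi$ is increasing, the maximum risk of $\widehat\beta_{\widehat r}$ is $\{1+o(1)\}R^*(B)$ for every sequence $B\le\kappa^4\sigma$ covered by Theorem 3. This statement concerns the total risk, whereas Theorem 3 also determines the excess over $\sigma^2p$.

### 2.5 Discussion on error free covariates

An intercept or another exactly observed covariate makes $\Sigma$ singular. Theorem 1 extends to this case, provided that $W$ has full column rank almost surely. To see this, write (3) as $g(\widehat K)\widehat\beta_{\rm naive}$, where
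$$g(t)=(1+q)f_r\{\max(q,0)+\delta\},\qquad q=t/(1-t),$$
for $t<1$, and $g(1)=1$. The function $g$ is continuous on $(-\infty,1]$, and $\widehat K$ is similar, through $(W^{\rm T}W)^{1/2}$, to a symmetric matrix. The estimator is therefore defined for singular $\Sigma$ and is continuous in $(W,\Sigma)$.

Now add independent Normal$(0,\eta)$ noise to the entries of $W$ and apply Theorem 1 with $\Sigma+\eta I$. Letting $\eta\to0$ and using Fatou's lemma gives the same bound.

## 3 Numerical illustration

Table 1 evaluates the formulas of Section 2; it is not a simulation. For example, accepting a 31% larger variance term lowers the optimal attenuation constant from 0.090 to 0.061. For large $r$, the product $A_rc_r$ tends to $1/16$.

**Table 1:** The optimal trade-off as $p/n\to0$.

| $r$ | $A_r$ | $c_r$ | $u$ | $v$ | Least favorable reliability |
|---|---|---|---|---|---|
| $\phi^2$ | 1.000 | 0.0902 | 0.000 | 1.000 | 0.382 |
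| 4 | 1.306 | 0.0612 | 0.046 | 0.563 | 0.250 |
| 7 | 2.030 | 0.0355 | 0.052 | 0.272 | 0.143 |
| 20 | 5.260 | 0.0125 | 0.030 | 0.075 | 0.050 |

## 4 Concluding remarks

For normal errors, known $\Sigma$ and $p/n\to0$, we have found the best risk bounds of the form (4), together with explicit estimators that attain them. These bounds hold for all $\beta$, but they are worst case guarantees. For a fixed nonzero $\beta$ and a design of fixed reliability, the half correction is inconsistent, and more correction is appropriate.

We have not determined the exact minimax constant when $B/\sigma$ stays away from zero, or the optimal trade-off when $p$ is proportional to $n$. In both cases the fluctuations of $\widehat Q$ are no longer negligible in our proofs. It would also be useful to allow an estimated $\Sigma$, and to select the covariates and the amount of correction jointly.

## Appendix: Proofs

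Replacing $(X,W,\beta)$ by $(X\Sigma^{-1/2},W\Sigma^{-1/2},\Sigma^{1/2}\beta)$ and rescaling $Y$, we assume that $\Sigma=I$ and $\sigma=1$.

We use the following result (Davidson and Szarek, 2001, Theorem II.13). For $a\ge b$, the singular values of an $a\times b$ standard normal matrix lie in
$$[a^{1/2}-b^{1/2}-t,\ a^{1/2}+b^{1/2}+t]\quad\text{with probability at least }1-2e^{-t^2/2}.\tag{5}$$

### A.1 Proof of Theorem 1

We first establish a scalar lemma and a matrix lemma.

**Lemma 1.** *For $r\ge\phi^2$, (2) has a real solution with $0\le u\le v$ and $1/r\le v\le1$. Both $A_r$ and $rc_r$ increase in $r$, with $r/4\le A_r\le r$ and $rc_r\ge1/5$. For all $q>0$,*
$$q(q+1)f_r(q)^2\le A_r,\qquad q\{1-qf_r(q)\}^2\le c_r.\tag{6}$$

**Proof.** The discriminant in (2) is $(2r-1)^2(4r^2+r-1)/\{r^6(r-1)\}>0$. Also $r^2-3r+1\ge0$, so $u$ and $v$ are nonnegative, and $v\ge(u+v)/2\ge1/r$. Direct expansion gives
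$$A_r-1=\frac{(r-1)(r^2-3r+1)}{(2r-1)^2}\ge0,$$
$$A_r(q+u)(q+v)-q(q+1)=(A_r-1)\Big(q-\frac1{r-1}\Big)^2.$$
This proves the first inequality in (6). Comparing coefficients of $q$ gives $A_r(u+v)\le1$, so $v\le1$. The claims about $A_r$ and $rc_r=\{1-(2r-1)^{-2}\}/4$ are elementary.

For the second inequality, put $x=1/q$ and $y=\{(1+ux)(1+vx)\}^{1/2}$. We must bound the square of $b(x)=x^{-1/2}(1-1/y)>0$. Differentiation gives
$$b'(x)=-\frac{y-1}{2x^{3/2}y^3}\left\{y^2-2y-2+\frac{(u+v)x}{y-1}\right\}.$$
The function $y$ is concave and strictly increasing, with $y(0)=1$. Hence $x/(y-1)$ is nondecreasing, and the expression in braces is strictly increasing. At $x=r-1$ we have $y=2-1/r$, and this expression vanishes. Thus $\max b^2=b(r-1)^2=c_r$. □

Let $Q=X^{\rm T}X/n$ and $D=Q^{1/2}$, and write $X=n^{1/2}OD$ with $O^{\rm T}O=I_p$. Define
$$N=n^{-1/2}O^{\rm T}U,\qquad M=n^{-1}U^{\rm T}U-I,\qquad \xi=1+(\|N\|+\|M\|)/\rho.$$
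By (5),
$$P\{\xi>C(1+s)^2\}\le4e^{-ps^2/2},\qquad s\ge0.\tag{7}$$
Below, $Z$ denotes a variable of the form $C\xi^j$, with absolute $C$ and $j$, that may change from line to line. By (7), each of its moments is bounded uniformly in $n$, $p$ and $X$.

Since $\widehat Q=(D+N)^{\rm T}(D+N)+M-N^{\rm T}N$, we have $\|\widetilde Q-\widehat Q\|\le\|M\|+\|N\|^2$. Therefore
$$\widetilde Q=Q+DN+N^{\rm T}D+\widetilde M,\qquad \|N\|+\|\widetilde M\|\le Z\rho,\tag{8}$$
where $\widetilde M=M+\widetilde Q-\widehat Q$. For $w>0$, set
$$S_w=(Q+wI)^{-1},\qquad \Delta_w=S_w^{1/2}(\widetilde Q-Q)S_w^{1/2},\qquad T_w=(I+\Delta_w)^{-1}.$$
Then $T_w$ is positive definite, and $\widetilde S_w=(\widetilde Q+wI)^{-1}$ equals $S_w^{1/2}T_wS_w^{1/2}$.

**Lemma 2.** *For $\rho\le w\le2$,*
$$\|T_w\|\le Z,\qquad \|\Delta_w\|\le Z\rho/w,\qquad \|\Delta_w\|_F^2\le Z\rho^2\,{\rm tr}(S_w)/w.$$
*Moreover, $n^{-1}\widetilde S_wW^{\rm T}X-I=-wS_w+S_w^{1/2}\Gamma_w$, where $\|\Gamma_w\|\le Z\rho w^{-1/2}$.*

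**Proof.** We have
$$Q\le2(D+N)^{\rm T}(D+N)+2N^{\rm T}N\le2\widetilde Q+Z\rho I.$$
Hence $Q+wI\le Z(\widetilde Q+wI)$, which bounds $T_w$. Both bounds on $\Delta_w$ follow from (8), using
$$\|DS_w^{1/2}\|\le1,\qquad \|S_w^{1/2}\|\le w^{-1/2},\qquad \|S_w^{1/2}\|_F^2={\rm tr}(S_w).$$
Finally, $n^{-1}W^{\rm T}X=Q+N^{\rm T}D=\widetilde Q-DN-\widetilde M$. Since $I-T_w=T_w\Delta_w$, the last identity holds with
$$\Gamma_w=T_w\{w\Delta_wS_w^{1/2}-S_w^{1/2}(DN+\widetilde M)\},$$
and the preceding bounds apply. □

**Proof of Theorem 1.** Write $F=f_r(\widetilde Q+\delta I)$ and $G=n^{-1}FW^{\rm T}$, so that $\widehat\beta_{r,\delta}=GY$. By Condition (C.1) and $X^{\rm T}\nu=0$,
$$R(\widehat\beta_{r,\delta})=\|\nu\|^2+E\|X(GX-I)\beta+XG\nu\|^2+E\|XG\|_F^2.\tag{9}$$

We first bound the last term. Because $n^{-1}W^{\rm T}W\le\widetilde Q+(\delta+1)I$, (6) gives
$$XGG^{\rm T}X^{\rm T}\le A_r\,OD\widetilde S_\delta DO^{\rm T}.\tag{10}$$
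Let $V=I-\delta S_\delta$, which is nonrandom and satisfies $0\le V\le I$. Then
$${\rm tr}(Q\widetilde S_\delta)={\rm tr}(VT_\delta),\qquad T_\delta=I-\Delta_\delta+\Delta_\delta T_\delta\Delta_\delta.$$
Also $E(\Delta_\delta)\ge0$, since $E(\widehat Q)=Q$ and $\widetilde Q\ge\widehat Q$. Lemma 2 now yields
$$E\,{\rm tr}(Q\widetilde S_\delta)\le p-(\delta-C\rho^2/\delta)\,{\rm tr}(S_\delta)\le p,$$
provided that $C_0$ is large enough. Thus $E\|XG\|_F^2\le A_rp$.

For the middle term of (9), we write the geometric mean as an average of ridge inverses. Let $\omega$ be the law of $\delta+u\cos^2\theta+v\sin^2\theta$, with $\theta$ uniform on $(0,\pi/2)$. Its support lies in $[\delta,2]$, and an elementary integral gives
$$f_r(q+\delta)=\int(q+w)^{-1}\,\omega(dw).$$
By Lemma 2,
$$GX-I=Qf_r(Q+\delta I)-I+\int S_w^{1/2}\Gamma_w\,\omega(dw).$$
The function $f_r$ is decreasing, with $|f_r'(q)|\le f_r(q)/q$ and $q^{1/2}f_r(q)\le v^{-1/2}\le r^{1/2}$. Together with (6) and $r\delta\le1$, this gives
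$$0\le q^{1/2}\{1-qf_r(q+\delta)\}\le c_r^{1/2}+\delta r^{1/2}\le c_r^{1/2}+\delta^{1/2}.$$
Since $\rho\le\delta\le w$ on the support of $\omega$, we conclude that
$$\|D(GX-I)\|\le c_r^{1/2}+Z\delta^{1/2},\qquad \|GX-I\|\le Z.\tag{11}$$

The same integral representation gives $\|DF\|\le Z\delta^{-1/2}$. Since $W^{\rm T}\nu=U^{\rm T}\nu$,
$$\|XG\nu\|\le Z(n\delta)^{-1/2}\|U^{\rm T}\nu\|.$$
We have $E\|U^{\rm T}\nu\|^4\le3p^2\|\nu\|^4$, so the Cauchy–Schwarz inequality gives $E\|XG\nu\|^2\le C\delta\|\nu\|^2$.

Put $s=(r\delta)^{1/2}\le1$. By (11), $rc_r\ge1/5$ and Minkowski's inequality, the middle term of (9) is at most
$$\{(1+Cs)(c_rn)^{1/2}\|\beta\|+Cs\|\nu\|\}^2\le(1+Cs)c_rn\|\beta\|^2+Cs\|\nu\|^2,$$
with a larger $C$ on the right. Substituting in (9) completes the proof. □

### A.2 Proof of Theorem 2

The lower bounds use a prior on both the design and the coefficients.

**Lemma 3.** *Let $1\le k\le p$, $m=n-p+k$, $r\ge2$ and $\zeta>0$. Let $X_0$ be an $m\times k$ matrix of independent Normal$\{0,1/(r-1)\}$ entries, and independently let $\beta_0$ be Normal$(0,r^2I_k/n)$. Generate $(W_0,Y_0)$ from (1), with design $X_0$, mean $X_0\beta_0$ and standard normal errors. Put $b^2=(1+\zeta)kr^2/n$ and $\mathcal E=\{\|\beta_0\|\le b\}$. Every possibly randomized estimator $\widehat\beta_0$ based on $(W_0,Y_0)$ satisfies*
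$$E\{\|X_0(\widehat\beta_0-\beta_0)\|^21_{\mathcal E}\}\ge\frac{kr^2}{2r-1}\left[1-C\left\{(1+\zeta)\rho+\frac{r^2}{n}+\frac1{\zeta k^{1/2}}\right\}\right].$$

**Proof.** Put $q=1/(r-1)$, $t=q/(1+q)=1/r$ and $\tau^2=r^2/n$. After integrating out $X_0$, the rows $W_{0i}$ are independent Normal$\{0,(1+q)I_k\}$, independently of $\beta_0$. Given $(W_0,\beta_0)$, the responses are independent Normal$(tW_{0i}^{\rm T}\beta_0,\,1+t\|\beta_0\|^2)$. The Fisher information for $\beta_0$ therefore has trace at most $m(ktq+2t^2\|\beta_0\|^2)$. The prior mean of this bound is at most $nktq(1+2\tau^2)$.

Let $\check\beta$ be the projection of $\widehat\beta_0$ onto the ball of radius $b$. We apply the van Trees argument (Gill and Levit, 1995). If $\ell$ is the logarithm of the joint density of $(W_0,Y_0,\beta_0)$, integration by parts gives $E\{(\check\beta-\beta_0)^{\rm T}\nabla_{\beta_0}\ell\}=k$. By the Cauchy–Schwarz inequality,
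$$E\|\check\beta-\beta_0\|^2\ge\frac{k^2}{k/\tau^2+nktq(1+2\tau^2)}\ge\frac{k\tau^2}{1+2\tau^2}\cdot\frac{r-1}{2r-1}.\tag{12}$$

Outside $\mathcal E$ we have $\|\check\beta-\beta_0\|\le2\|\beta_0\|$. Also $E\|\beta_0\|^4\le3k^2\tau^4$, and $P(\mathcal E^c)\le2/(k\zeta^2)$ by Chebyshev's inequality. Hence
$$E(\|\check\beta-\beta_0\|^21_{\mathcal E^c})\le Ck\tau^2/(\zeta k^{1/2}).\tag{13}$$

On $\mathcal E$, projection does not increase the distance to $\beta_0$, and $\|\check\beta-\beta_0\|\le2b$. Bounding $X_0^{\rm T}X_0$ below by its smallest eigenvalue gives
$$\|X_0(\widehat\beta_0-\beta_0)\|^2\ge mq\left\{\|\check\beta-\beta_0\|^2-4b^2\|(mq)^{-1}X_0^{\rm T}X_0-I\|\right\}.$$
By (5), the last norm has mean at most $C(k/m)^{1/2}\le C\rho$. The result follows from (12) and (13), because $(r-1)/(2r-1)\ge1/3$ and $m/n\ge1-\rho$. □

We also need a prior for highly reliable directions. For $h>0$, let $\theta_j$ be independent with density $h^{-1/2}\cos^2\{\pi x/(2h^{1/2})\}$ on $|x|\le h^{1/2}$. This density has Fisher information $\pi^2/h$. If the data depend on $\theta_j$ only through $\theta_j+\epsilon_j$, the same integration by parts shows that every estimator satisfies
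$$E(\widehat\theta_j-\theta_j)^2\ge(1+\pi^2/h)^{-1}.\tag{14}$$

**Proof of Theorem 2.** For (1), take $X=(hI_p,0)^{\rm T}$ and $\beta_j=\theta_j/h$. The loss is $\sum_j(h\widehat\beta_j-\theta_j)^2$, and $\|\beta\|^2\le p/h$. Thus (4) and (14) imply $(1+\pi^2/h)^{-1}\le A+cn/h$. Letting $h\to\infty$ gives $A\ge1$.

For (2), the upper bound is Theorem 1 with $\delta=C_0\rho$. For the lower bound, average (4) over the prior in Lemma 3, with $k=p$ and $\zeta=\rho^{-1/2}$. Since $r^2/n\le(r\rho)^2\le1$,
$$A_r+cr^2\ge\frac{r^2}{2r-1}\{1-C(r\rho)^{1/2}\}.$$
But $r^2/(2r-1)=A_r+c_rr^2\le3c_rr^2$. Hence $c\ge c_r\{1-C(r\rho)^{1/2}\}$. □

### A.3 Proof of Theorem 3

Let $\lambda=nB^2/p$ and $r_\lambda=\max(\phi^2,\lambda^{1/2})$. Checking the two cases gives
$$\Psi(\lambda)=A_{r_\lambda}-1+c_{r_\lambda}\lambda=\frac{\lambda}{r_\lambda^2}\cdot\frac{(r_\lambda-1)^2}{2r_\lambda-1}.\tag{15}$$
Since $r_\lambda\rho=\max(\phi^2\rho,B)\to0$, Theorem 1 with $r=r_\lambda$ and $\delta=C_0\rho$ proves the upper bound.

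For the lower bound, take
$$k=\lfloor p\lambda/r_\lambda^2\rfloor=\min(p,\lfloor nB^2/\phi^4\rfloor)\to\infty.$$
Use the prior in Lemma 3 with $\zeta=k^{-1/4}$ and $r=r_\lambda/(1+\zeta)$. Eventually $r\ge2$, and $b^2\le B^2/(1+\zeta)$. With $\theta_1,\ldots,\theta_{p-k}$ as in (14), independent of $(X_0,\beta_0)$, set
$$X=\begin{pmatrix}hI_{p-k}&0\\0&X_0\end{pmatrix},\qquad \beta=(\theta_1/h,\ldots,\theta_{p-k}/h,\beta_0^{\rm T})^{\rm T}.$$
For large $h$, we have $\|\beta\|\le B$ on $\mathcal E$.

The loss is the sum of the losses in the two blocks. The blocks are independent, so each acts only as a randomization for the other. Applying (14) conditionally on the second block, and Lemma 3 to that block, we obtain
$$\left\{R^*(B)-\frac{p-k}{1+\pi^2/h}\right\}P(\mathcal E)\ge\{1-o(1)\}\frac{kr_\lambda^2}{2r_\lambda-1}.$$
The right side is eventually positive and does not depend on $h$. We may therefore drop $P(\mathcal E)$ and let $h\to\infty$. Since $r_\lambda^2/(2r_\lambda-1)\ge\phi>1$, it follows that
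$$R^*(B)-p\ge\{1-o(1)\}\,k\,\frac{(r_\lambda-1)^2}{2r_\lambda-1}.$$
By (15), the right side is $\{1-o(1)\}p\Psi(\lambda)$. □

### A.4 Proof of Theorem 4

Put $B=\|\beta\|\le\kappa^4$, and define $\lambda$ and $r_\lambda$ as in Appendix A.3. For large $n$, Condition (C.3) ensures that $1\le|\mathcal G|\le n$ and $r_\lambda\le\kappa^4/\rho$. For $r\in\mathcal G$, the choice $\delta=\kappa^2/r$ satisfies $C_0\rho\le\delta\le1/r$. Thus Appendix A.1 applies, with the same $\xi$ for all $r$.

Let $P_W$ be the projection onto the column space of $W$, which has dimension $p$ almost surely. Write
$$\chi=\|P_W\epsilon\|^2,\qquad e_r=(I-H_r)\mu,\qquad L_r=L(\widehat\beta_r).$$
For $q\ge0$,
$$(q+1)^2f_r(q+\delta)^2\le1/(\delta v)\le r^2/\kappa^2.$$
It follows that $n\|G\|^2\le r^2/\kappa^2$, and that $H_r=WG$ is positive semidefinite, with rank at most $p$ and norm at most $r/\kappa$. By (10), $\|XG\|^2\le Zr$. Also $G=GP_W$, $\|U\|^2\le Zn$, and $e_r=-X(GX-I)\beta-UGX\beta$. With (11), these facts give
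$$L_r\le Z(nB^2+r\chi),\qquad n\|\widehat\beta_r\|^2\le Z(nB^2+r^2\chi/\kappa^2),\qquad \|e_r\|^2\le ZnB^2.\tag{16}$$

Expanding the criterion, we have
$$\begin{aligned}{\rm IC}(r)-\|\epsilon\|^2-L_r-\kappa rp={}&n\widehat\beta_r^{\rm T}M\widehat\beta_r+2n(\widehat\beta_r-\beta)^{\rm T}DN\widehat\beta_r+2\epsilon^{\rm T}e_r\\&-2\{\epsilon^{\rm T}H_r\epsilon-{\rm tr}(H_r)\}+(\widehat\sigma^2-1)\{2\,{\rm tr}(H_r)+\kappa rp\}.\end{aligned}\tag{17}$$
The first two terms on the right are bounded in absolute value by $Z\rho(L_r+n\|\widehat\beta_r\|^2)$.

For a fixed positive semidefinite matrix $H$, Lemma 1 of Laurent and Massart (2000) gives
$$P\{|\epsilon^{\rm T}H\epsilon-{\rm tr}(H)|>2\|H\|_Fx^{1/2}+2\|H\|x\}\le2e^{-x}.$$
Conditionally on $U$, apply this with $x=7\log n$ to $P_W$, $I-P_W$ and each $H_r$. Apply the normal tail bound to each $\epsilon^{\rm T}e_r$, and use (7) with $s=1$. For large $n$, we obtain an event $\Omega$, with $P(\Omega^c)\le n^{-4}$, on which $\xi\le C$, $\chi\le2p$ and, for all $r\in\mathcal G$,
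$$|\epsilon^{\rm T}e_r|\le CB(n\log n)^{1/2},\qquad |\epsilon^{\rm T}H_r\epsilon-{\rm tr}(H_r)|\le Cr(p\log n)^{1/2}/\kappa.$$
Since $(n-p)^{1/2}\widehat\sigma=\|(I-P_W)(\epsilon-U\beta)\|$, on the same event
$$|\widehat\sigma^2-1|\le C[B+\{\log(n)/n\}^{1/2}]\le C\kappa^4.$$

Now $B\le\kappa^4$, $r\rho\le\kappa^4$, $\log n\le\kappa^8p$ and $B(np)^{1/2}\le r_\lambda p$. Hence, on $\Omega$ and for large $n$, the absolute value of (17) is at most
$$C\left\{\rho nB^2+\frac{\rho r^2p}{\kappa^2}+B(n\log n)^{1/2}+\kappa^3rp\right\}\le C\kappa^2p(r_\lambda+r)\le\kappa p(r_\lambda+r).$$

Let $r_0$ be the largest element of $\mathcal G$ not exceeding $r_\lambda$. On $\Omega$,
$$L_{\widehat r}\le{\rm IC}(\widehat r)-\|\epsilon\|^2+\kappa pr_\lambda\le{\rm IC}(r_0)-\|\epsilon\|^2+\kappa pr_\lambda\le L_{r_0}+4\kappa pr_\lambda.$$
By (16), we always have $L_{\widehat r}\le Z(n+\chi/\rho)$, and the second moment of this bound is at most $Cn^2$. Thus $E(L_{\widehat r}1_{\Omega^c})\le C/n$.

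Finally, $r_0\le r_\lambda\le(1+\kappa)r_0$, so Lemma 1 gives $A_{r_0}\le A_{r_\lambda}$ and $c_{r_0}\le(1+\kappa)c_{r_\lambda}$. Theorem 1 and (15) yield
$$E(L_{r_0})\le(1+C\kappa)p\{1+\Psi(\lambda)\}.$$
The result follows because $r_\lambda\le4A_{r_\lambda}\le4\{1+\Psi(\lambda)\}$ and $1/n\le\kappa p$. □
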